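\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}

\title{A First-Order Proof of Batch-to-Online Transfer\\ for Equilibrium Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \textbf{batch-to-online transfer theorem} of Li and Song: an online estimator within \(o(T^{-1/2})\) of the empirical optimum in \(L^2\) has the Gaussian limit and the leading risk constant of that optimum. The original argument rests on a separate batch theorem, whose risk part uses a quadratic Taylor remainder and an extra hypothesis verified through fourth moments. We obtain the batch and online statements together from one application of Fatou's lemma. Only second moments and a derivative at a single point are needed. We also derive all the accompanying tracking rates \(O(T^{-\nu(m+1)})\) from \textbf{one linear recursion}, using the order of the corrector only at the last step.
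\end{abstract}

\section{Introduction}

An online estimator should lose nothing, to first order, against an estimator that is refitted on all the data. Li and Song \citep{ls} study this question when the empirical objective depends on the data through a running mean \(S_t\). In coordinates centered at the population target, the batch optimum is a function \(r(S_t)\), and the online iterate is
\[
\vartheta_T=r(S_T)+e_T .
\]
Their main result \citep[Theorem~3]{ls} says that a lag \(e_T\) of size \(o(T^{-1/2})\) in \(L^2\) gives \(\vartheta_T\) the limit law \(\N(0,\Vcal_*)\) on the \(T^{-1/2}\) scale and the risk \(T^{-1}\tr\Vcal_*+o(T^{-1})\), where \(\Vcal_*\) is the sandwich covariance.

Removing the lag is the easy part of this statement. The work lies in showing that the nonlinear part of \(r(S_T)\) is negligible in mean square. If it is bounded by a multiple of \(|S_T-S_*|^2\), where \(S_*\) is the population mean, then two derivatives and four moments are required. We compare it with \(|S_T-S_*|\) instead. The ratio is bounded and tends to zero in probability, and Fatou's lemma finishes the argument.

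The analysis of the lag can be shortened as well. We follow the error \emph{before} each correction. It satisfies the same linear inequality for every corrector, and the terminal lag is at most a constant times a power of it.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Batch-to-online transfer.} Theorem~\ref{thm:transfer} is the transfer theorem together with the batch asymptotics on which it depends. Appendix~\ref{app:I} contains its entire proof and uses no result of \citep{ls}.
\item \textbf{Tracking at all orders.} Theorem~\ref{thm:tracking} treats linear and higher-order correctors at once, with no loss in moment conditions or constants.
\item \textbf{Localization under finite variance.} The Fatou estimate also bounds the probability of leaving the local regime. The lag condition can therefore be verified without tail assumptions (Corollary~\ref{cor:variance}).
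\end{enumerate}

\paragraph{Scope.}
The framework, the algorithm, and the transfer and rate statements are due to Li and Song. The probabilistic tools are classical and are credited under Related Works. What we add is the shorter derivation and the weaker hypotheses it permits.

\section{Setup}
\label{sec:setup}

All vector spaces are finite-dimensional and Euclidean, with norm \(|\cdot|\). We write \(\norm{\cdot}_p\) for the \(L^p\) norm and \(\Rightarrow\) for convergence in distribution.

\subsection{Running statistic and target branch}

For independent observations \(Y_1,Y_2,\ldots\) and a vector-valued statistic \(s\), put
\[
S_t:=\frac1t\sum_{i=1}^t s(Y_i),\qquad S_*:=\E\,s(Y_1),\qquad X_t:=\sqrt t\,(S_t-S_*).
\]
Each \(S\) near \(S_*\) determines an objective \(\Lcal_S\) with local minimizer \(\Sigma^\circ(S)\). As in \citep{ls}, we use a chart \(\chi\) that is normal at \(\Sigma_\bullet:=\Sigma^\circ(S_*)\) for the distance \(d_h\), meaning that \(d_h(\chi(\vartheta),\Sigma_\bullet)=|\vartheta|\). For an online estimator \(\Sigma_t\), set
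\[
r(S):=\chi^{-1}(\Sigma^\circ(S)),\qquad \vartheta_t:=\chi^{-1}(\Sigma_t),\qquad e_t:=\vartheta_t-r(S_t).
\]
Thus \(r(S_*)=0\), and the score \(F(\vartheta,S):=\nabla_\vartheta(\Lcal_S\circ\chi)(\vartheta)\) satisfies \(F(r(S),S)=0\) near \(S_*\).

The branch is local, but expectations involving \(r(S_T)\) require a value at every \(S\). We allow any measurable extension with
\begin{equation}
|r(S)|\le C\,(1+|S-S_*|)\qquad\text{for all }S.
\label{eq:growth}
\end{equation}
This covers any branch with values in a bounded chart, as well as the compactly supported extension used in \citep[Proposition~III.2 and Theorem~VI.8]{ls}. Some such convention is unavoidable: if \(s(Y_t)\sim\N(0,1)\), the smooth branch \(r(S)=Se^{S^4}\) has infinite risk for every \(T\).

\subsection{Local assumptions}

\begin{assumption}[Branch]
\label{as:branch}
The map \(r\) is differentiable at \(S_*\), the score \(F\) is differentiable at \((0,S_*)\), and the Hessian \(\Jcal_*:=D_\vartheta F(0,S_*)\) is invertible.
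\end{assumption}

\begin{assumption}[Statistic]
\label{as:stat}
\(X_T\Rightarrow X\sim\N(0,\Xi_*)\) and \(\E|X_T|^2\to\tr\Xi_*\).
\end{assumption}

Both follow from the hypotheses of \citep[Theorem~1]{ls}, and they are the only assumptions used for transfer. Write \(\Bcal_*:=D_SF(0,S_*)\). The chain rule applied to \(F(r(S),S)=0\), together with the symmetry of \(\Jcal_*\), gives
\begin{equation}
L:=Dr(S_*)=-\Jcal_*^{-1}\Bcal_*,
\qquad
\Vcal_*:=L\,\Xi_*L^\top=\Jcal_*^{-1}\Bcal_*\Xi_*\Bcal_*^\top\Jcal_*^{-1}.
\label{eq:sandwich}
\end{equation}

The tracking rates concern a particular algorithm, with predictor order \(m\ge0\) and corrector order \(\nu\ge1\).

\begin{assumption}[Jets and corrector]
\label{as:corrector}
On a convex neighborhood \(\Scal\) of \(S_*\), the branch is \(C^{m+1}\) and
\(c_m:=\sup_{\Scal}\norm{D^{m+1}r}_{\mathrm{op}}/(m+1)!\) is finite. There are maps \(\Ccal_S\) and constants \(\kappa,\rho>0\), with \(q:=\kappa\rho^{\nu-1}<1\), such that
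\begin{equation}
|\Ccal_S(r(S)+u)-r(S)|\le\kappa|u|^\nu
\qquad(S\in\Scal,\ |u|\le\rho).
\label{eq:corrector}
\end{equation}
\end{assumption}

The case \(\nu=1\) is a linear contraction. For \(\nu>1\), shrinking \(\rho\) ensures \(q<1\); the corresponding condition in \citep[Theorem~V.4]{ls} is \(2^{\nu-1}q<1\).

\section{Method}
\label{sec:method}

Let \(\Delta S_t:=S_t-S_{t-1}\). Starting from a time \(t_0<T\), the predictor--corrector of \citep{ls} computes
\begin{equation}
P_t:=\sum_{k=1}^m\frac1{k!}D^kr(S_{t-1})[\Delta S_t^{\otimes k}],
\qquad
\vartheta_t:=\Ccal_{S_t}(\vartheta_{t-1}+P_t).
\label{eq:algorithm}
\end{equation}
Define the prediction error \(u_t:=\vartheta_{t-1}+P_t-r(S_t)\) and the remainder \(R_t:=r(S_t)-r(S_{t-1})-P_t\). When \(S_{t-1},S_t\in\Scal\), the definitions and Taylor's theorem give
\begin{equation}
u_t=e_{t-1}-R_t,\qquad |R_t|\le c_m|\Delta S_t|^{m+1}.
\label{eq:onestep}
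\end{equation}
We localize on the event that the run starts in the corrector ball and \eqref{eq:corrector} applies at every step:
\[
\Omega_T:=\bigl\{S_{t_0},\ldots,S_T\in\Scal,\quad |e_{t_0}|\le\rho,\quad |u_{t_0+1}|,\ldots,|u_T|\le\rho\bigr\}.
\]

\section{Theory}
\label{sec:theory}

We state the results for the batch target, the lag, and the online estimator in turn. The transfer theorem depends only on Lemma~\ref{lem:linear}. Proofs are in Appendices~\ref{app:I} and~\ref{app:II}.

\subsection{Local batch target}

\begin{lemma}[Mean-square linearization]
\label{lem:linear}
Under Assumption~\ref{as:stat}, every bounded measurable \(\varphi\ge0\) that is continuous at \(S_*\) and vanishes there satisfies
\begin{equation}
\E\bigl[\varphi(S_T)\,|X_T|^2\bigr]\to0.
\label{eq:fatou}
\end{equation}
If Assumption~\ref{as:branch} and \eqref{eq:growth} also hold, then
\begin{equation}
\norm{\sqrt T\,r(S_T)-LX_T}_2\to0.
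\label{eq:linear}
\end{equation}
\end{lemma}

Relation \eqref{eq:linear} is the additional hypothesis in \citep[(III.3.2)]{ls}. The lemma shows that it is automatic.

\subsection{Equilibrium-jet tracking}

\begin{theorem}[Tracking at all orders]
\label{thm:tracking}
Run \eqref{eq:algorithm} under Assumption~\ref{as:corrector}.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The event \(\Omega_T\) occurs whenever \(S_{t_0},\ldots,S_T\in\Scal\), \(|e_{t_0}|\le\rho/2\), and \(|R_t|\le(1-q)\rho/2\) for \(t_0<t\le T\).
\item Suppose \(\norm{\Delta S_t}_{2\nu(m+1)}\le C_\Delta/t\) for \(t\ge2\), and put \(C_R:=c_mC_\Delta^{m+1}\). For every event \(\Omega\subseteq\Omega_T\),
\begin{equation}
\norm{\ones_\Omega e_T}_2
\le\kappa\Bigl(q^{T-t_0-1}\norm{\ones_\Omega e_{t_0}}_{2\nu}
+C_R\sum_{t=t_0+1}^T\frac{q^{T-t}}{t^{m+1}}\Bigr)^{\nu}.
\label{eq:tracking}
\end{equation}
For \(t_0=\lceil T/2\rceil\), the right side is \(O(T^{-\nu(m+1)})\).
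\end{enumerate}
\end{theorem}

This yields the first-order and higher-order rates of \citep[Theorem~2 and Corollary~1]{ls}. The localization events and constants are compared after the proof.

\subsection{Batch-to-online transfer}

\begin{theorem}[Batch-to-online transfer]
\label{thm:transfer}
Under Assumptions~\ref{as:branch} and~\ref{as:stat} and the convention \eqref{eq:growth}, every estimator with \(\norm{e_T}_2=o(T^{-1/2})\) satisfies
\begin{equation}
\sqrt T\,\vartheta_T\Rightarrow\N(0,\Vcal_*),
\qquad
\E\,d_h^2(\Sigma_T,\Sigma_\bullet)=\frac{\tr\Vcal_*}{T}+o(T^{-1}).
\label{eq:transfer}
\end{equation}
This includes the batch estimator, for which \(e_T=0\). The convention \eqref{eq:growth} can be dropped if either \eqref{eq:linear} or the batch case of \eqref{eq:transfer} is assumed instead.
\end{theorem}

The last sentence covers the conditional formulations in \citep[Theorems~III.3 and~IV.5]{ls}. For the algorithm \eqref{eq:algorithm}, the lag condition itself needs only two moments.

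\begin{corollary}[Finite variance suffices]
\label{cor:variance}
Let the observations be i.i.d.\ with \(\E|s(Y_1)|^2<\infty\), and let Assumptions~\ref{as:branch} and~\ref{as:corrector} and \eqref{eq:growth} hold. Start \eqref{eq:algorithm} at \(t_0=\lceil T/2\rceil\) with \(\Pbb(|e_{t_0}|>\rho/2)=o(T^{-1})\). Adopt the bounded-exit convention of \citep{ls}: \(|e_T|\le C_{\mathrm{env}}\) outside \(\Omega_T\). Then \(\norm{e_T}_2=o(T^{-1/2})\), and \eqref{eq:transfer} holds with \(\Xi_*=\operatorname{Cov}s(Y_1)\).
\end{corollary}

\section{Latent linear Gaussian specialization}
\label{sec:gaussian}

The example in \citep{ls} has i.i.d.\ observations \(Y_t\sim\N(0,K_{\Sigma_*})\), where \(K_\Sigma:=H\Sigma H^\top+\Psi\), the matrix \(H\) has full column rank, and \(\Sigma_*,\Psi\succ0\). Take \(s(y)=yy^\top\), a smooth normal chart, and
\[
\Lcal_S(\Sigma):=\tfrac12\bigl(\log\det K_\Sigma+\tr(K_\Sigma^{-1}S)\bigr).
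\]
With \(G:=H^\top\Psi^{-1}H\), the restart rule of \citep{ls} is \(\Sigma_{t_0}=\widehat\Sigma(S_{t_0})\), where
\[
\widehat\Sigma(S):=G^{-1}\bigl(H^\top\Psi^{-1}S\,\Psi^{-1}H-G\bigr)G^{-1}.
\]

\begin{proposition}[The restart is the batch target]
\label{prop:gaussian}
For \(S\) near \(S_*\), we have \(\Sigma^\circ(S)=\widehat\Sigma(S)\). Assumption~\ref{as:branch} holds, \(\Vcal_*=\Jcal_*^{-1}\), and the restart meets the starting condition of Corollary~\ref{cor:variance}.
\end{proposition}

The proof is in Appendix~\ref{app:III}. Under the two conventions of Corollary~\ref{cor:variance}, any corrector satisfying Assumption~\ref{as:corrector} therefore attains the risk \(T^{-1}\tr\Jcal_*^{-1}+o(T^{-1})\). Matrix concentration is not needed for this conclusion.

\section{Discussion and limitations}

Table~\ref{tab:compare} lists what has been removed. The passage from the batch theorem to the online theorem was already brief in \citep{ls}. The saving is in the batch theorem beneath it and in the verification of the lag condition.

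\begin{table}[h]
\centering
\caption{Ingredients of the two arguments.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.43\linewidth}p{0.30\linewidth}@{}}
\toprule
Task & Li and Song & This paper\\
\midrule
Batch remainder & \(C^2\) branch and extension, quadratic remainder, fourth-moment bound & One derivative at \(S_*\), Fatou's lemma\\[3pt]
Limit law and risk & Separate batch and online arguments, each with a cross-term estimate & One \(L^2\) comparison with \(LX_T\)\\[3pt]
Tracking rates & Separate inductions for linear and order-\(\nu\) correctors & One linear recursion\\[3pt]
Exit probability & Assumed exit rate, logarithmic innovation tails, union bound & Estimate \eqref{eq:fatou}, Doob's inequality\\
\bottomrule
\end{tabular}
\end{table}

The proofs also show which parts of the algorithm matter. Corollary~\ref{cor:variance} allows \(m=0\), so first-order efficiency needs no predictor. In Theorem~\ref{thm:tracking}, every correction before time \(T\) may be replaced by a linear contraction with factor \(q\), and \eqref{eq:tracking} is unchanged.

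Fatou's lemma gives no rate for the \(o(T^{-1})\) term, and none is claimed in the original transfer theorem. We do not reprove the finite-sample Gaussian envelopes of \citep{ls} or their certificates for specific correctors. As in that paper, the tracking results are local.

\section*{Related Works and Broader Impact Statement}

\subsection*{Broader Impact Statement}
This work shortens proofs about an existing method and involves no data or deployed system.

\subsection*{Related Works}

\paragraph{Online estimation and statistical efficiency.}
The closest work is \citep{ls}, and we know of no later proof of its transfer theorem. Capp\'e and Moulines \citep{cm} establish efficiency for averaged online EM. Frostig et al.\ \citep{fgks} match the leading risk constant of the empirical risk minimizer in a single pass.

\paragraph{Moments in the delta method.}
Classical moment expansions for functions of a sample mean use higher-order Taylor expansions and higher moments \citep{cramer,oehlert}. Mean-square remainder conditions such as \eqref{eq:linear} appear in the jackknife theory of Shao and Wu \citep{sw}. Applying Fatou's lemma to the gap below a varying majorant is the standard device behind Pratt's lemma \citep{pratt}, and \eqref{eq:fatou} is an instance of it for convergence in distribution. One could also use the equivalence between convergence of moments and uniform integrability \citep[Section~3]{bill}. The direct argument avoids that equivalence.

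\paragraph{Predictor--corrector tracking.}
Simonetto et al.\ \citep{sim} use contraction recursions to obtain errors \(O(h^2)\) and \(O(h^4)\) for gradient and Newton correctors at sampling period \(h\). They also suggest switching from the first corrector to the second. Using a single high-order correction after a rough estimate is the principle of one-step estimation \citep[Section~5.7]{vdv}. We apply that principle to the analysis of \eqref{eq:algorithm}.

\paragraph{Localization and Gaussian models.}
The reverse-martingale property of sample means and the maximal inequality are classical \citep{doob}. The exit estimate (II.2.1) is a known rate in the law of large numbers of Baum--Katz type \citep{bk}, which we rederive from \eqref{eq:fatou}. The matrix \(\widehat\Sigma\) has the form of the usual covariance estimator in random-coefficient regression \citep{rao}.

\appendix
\renewcommand{\thesection}{\Roman{section}}

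\section{Batch asymptotics and transfer}
\label{app:I}

\paragraph{Standard facts.}
Slutsky's theorem states that if \(U_T\Rightarrow U\) and \(V_T\) tends in probability to a constant \(v\), then \(f(U_T,V_T)\Rightarrow f(U,v)\) for continuous \(f\). Fatou's lemma states that \(0\le W_T\Rightarrow W\) implies \(\E W\le\liminf\E W_T\). To see the latter, let \(c\to\infty\) in
\(\E(W\wedge c)=\lim\E(W_T\wedge c)\le\liminf\E W_T\).

\subsection{Proof of Lemma~\ref{lem:linear} (mean-square linearization)}

Let \(0\le\varphi\le M\). Since \(S_T-S_*=X_T/\sqrt T\to0\) in probability, also \(\varphi(S_T)\to0\) in probability. By Slutsky's theorem,
\[
0\le\bigl(M-\varphi(S_T)\bigr)|X_T|^2\Rightarrow M|X|^2 .
\]
Fatou's lemma and \(\E|X_T|^2\to\tr\Xi_*=\E|X|^2\) now give
\[
M\tr\Xi_*\le M\tr\Xi_*-\limsup_{T\to\infty}\E\bigl[\varphi(S_T)|X_T|^2\bigr],
\tag{I.1.1}
\]
which proves \eqref{eq:fatou}. For \eqref{eq:linear}, choose
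\[
\varphi(S):=\frac{|r(S)-L(S-S_*)|^2}{|S-S_*|^2},\qquad\varphi(S_*):=0.
\tag{I.1.2}
\]
Differentiability of \(r\) makes \(\varphi\) continuous at \(S_*\), hence bounded on a ball around it. Outside that ball, \(\varphi\) is bounded by \eqref{eq:growth}. Finally, \(\varphi(S_T)|X_T|^2=|\sqrt T\,r(S_T)-LX_T|^2\). \(\square\)

\subsection{Proof of Theorem~\ref{thm:transfer} (batch-to-online transfer)}

Put \(U_T:=LX_T\), so that \(U_T\Rightarrow LX\sim\N(0,\Vcal_*)\). We also have \(\E|U_T|^2\to\tr\Vcal_*\). This is immediate under the hypothesis \(\E[X_TX_T^\top]\to\Xi_*\) of \citep{ls}. Under Assumption~\ref{as:stat} alone, it follows by applying Fatou's lemma to \(|LX_T|^2\) and to \(\norm{L}_{\mathrm{op}}^2|X_T|^2-|LX_T|^2\).

By \eqref{eq:linear} and the lag condition,
\[
\norm{\sqrt T\,\vartheta_T-U_T}_2
\le\sqrt T\,\norm{e_T}_2+\norm{\sqrt T\,r(S_T)-U_T}_2\to0.
\tag{I.2.1}
\]
Hence \(\sqrt T\,\vartheta_T\) has the same limit law as \(U_T\), by Slutsky's theorem, and the same limiting \(L^2\) norm, by the triangle inequality. Since \(d_h(\Sigma_T,\Sigma_\bullet)=|\vartheta_T|\), this is \eqref{eq:transfer}.

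The convention \eqref{eq:growth} entered only through \eqref{eq:linear}. If the batch case of \eqref{eq:transfer} is assumed instead, take \(U_T:=\sqrt T\,r(S_T)\) in (I.2.1). \(\square\)

\section{Tracking and localization}
\label{app:II}

\subsection{Proof of Theorem~\ref{thm:tracking} (tracking at all orders)}

Fix a path with \(S_{t_0},\ldots,S_T\in\Scal\). If \(|u_t|\le\rho\), then \(|e_t|\le\kappa|u_t|^\nu\le q|u_t|\), so \eqref{eq:onestep} gives \(|u_{t+1}|\le q|u_t|+|R_{t+1}|\). Also \(|u_{t_0+1}|\le|e_{t_0}|+|R_{t_0+1}|\). Therefore
\[
|u_t|\le q^{t-t_0-1}|e_{t_0}|+\sum_{j=t_0+1}^tq^{t-j}|R_j|
\tag{II.1.1}
\]
for each \(t_0<t\le T\) such that all earlier prediction errors have norm at most \(\rho\).

Under the conditions of (i), the right side of (II.1.1) is at most \(\rho\). Induction on \(t\) proves (i).

For (ii), the last correction gives \(\norm{\ones_\Omega e_T}_2\le\kappa\norm{\ones_\Omega u_T}_{2\nu}^\nu\), and \eqref{eq:onestep} gives \(\norm{\ones_\Omega R_j}_{2\nu}\le C_Rj^{-(m+1)}\). Taking the \(L^{2\nu}\) norm of (II.1.1) on \(\Omega\) at \(t=T\) yields \eqref{eq:tracking}. When \(t_0=\lceil T/2\rceil\), the first term in the bracket is at most \(\rho q^{T-t_0-1}\), and the sum is at most \((2/T)^{m+1}/(1-q)\). The stated rate follows. \(\square\)

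\paragraph{Comparison of events and constants.}
This paragraph only checks that nothing has been lost. The events in \citep[Theorems~IV.2 and~V.4]{ls} keep the statistic local and start with \(|e_{t_0}|\le\rho/4\). The first requires \(|R_t|\le\frac\rho4\min\{1,(1-q)/q\}\). The second requires \(|R_t|\le\rho/4\) and has \(q<1/2\). In both cases \(|R_t|\le(1-q)\rho/2\), so both events lie in \(\Omega_T\) by (i).

For \(m=\nu=1\), the choices \(t_0=T-1\) and \(t_0=\lceil T/2\rceil\) in \eqref{eq:tracking} give the two inequalities of \citep[Theorem~2]{ls}. For \(\nu\ge2\), suppose \(q_\nu:=2^{\nu-1}q<1\) and \(t_0=\lceil T/2\rceil\). Apply \((a+b)^\nu\le2^{\nu-1}(a^\nu+b^\nu)\) to \eqref{eq:tracking}, and use \(|e_{t_0}|\le\rho\), \(q^\nu\le q_\nu\), and \((1-q)^\nu\ge1-\nu q\ge1-q_\nu\). The result is
\[
\norm{\ones_\Omega e_T}_2\le q_\nu^{T-t_0}\norm{\ones_\Omega e_{t_0}}_2
+\frac{2^{\nu(m+2)-1}\kappa\,C_R^\nu}{(1-q_\nu)\,T^{\nu(m+1)}},
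\]
which gives \citep[(V.4.6)]{ls}.

\subsection{Proof of Corollary~\ref{cor:variance} (finite variance suffices)}

Assumption~\ref{as:stat} holds by the central limit theorem and the identity \(\E|X_T|^2=\tr\Xi_*\). Choose \(\delta>0\) so that \(\Scal\) contains the closed \(\delta\)-ball around \(S_*\) and \(c_m(2\delta)^{m+1}\le(1-q)\rho/2\). Let
\[
A_T:=\Bigl\{\max_{t_0\le t\le T}|S_t-S_*|\le\delta,\quad|e_{t_0}|\le\rho/2\Bigr\}.
\]

\textbf{STEP 1 (local paths).}
On \(A_T\) we have \(|\Delta S_t|\le2\delta\) for \(t_0<t\le T\). Hence \(A_T\subseteq\Omega_T\) by Theorem~\ref{thm:tracking}(i), and \(|R_t|\le c_m(2\delta)^m|\Delta S_t|\) there. The identity \(\Delta S_t=(s(Y_t)-S_{t-1})/t\) gives \(\norm{\Delta S_t}_2\le2\norm{s(Y_1)}_2/t\). Since \(|e_T|\le|u_T|\) on \(\Omega_T\), taking \(L^2\) norms in (II.1.1) yields \(\norm{\ones_{A_T}e_T}_2=O(T^{-1})\).

\textbf{STEP 2 (remaining paths).}
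By exchangeability, \(\E[S_{t-1}\mid S_t,\ldots,S_T]=S_t\). The function \(g(S):=(|S-S_*|-\delta/2)_+^2\) is convex, so \(g(S_T),g(S_{T-1}),\ldots,g(S_{t_0})\) is a nonnegative submartingale in that order. Doob's maximal inequality states that \(\Pbb(\max_tg(S_t)\ge a)\le\E g(S_{t_0})/a\) for \(a>0\). With \(a=\delta^2/4\), it gives
\[
\Pbb\Bigl(\max_{t_0\le t\le T}|S_t-S_*|>\delta\Bigr)
\le\frac{4}{\delta^2t_0}\,\E\bigl[\ones_{\{|S_{t_0}-S_*|>\delta/2\}}|X_{t_0}|^2\bigr]
=o(T^{-1}),
\tag{II.2.1}
\]
where the last step is \eqref{eq:fatou}. Together with the starting condition, this shows \(\Pbb(A_T^c)=o(T^{-1})\). On every path \(|e_T|\le\max\{\rho,C_{\mathrm{env}}\}\), so \(\norm{\ones_{A_T^c}e_T}_2=o(T^{-1/2})\). Add the bound of Step~1 and apply Theorem~\ref{thm:transfer}. \(\square\)

\section{Latent Gaussian target}
\label{app:III}

\subsection{Proof of Proposition~\ref{prop:gaussian} (the restart is the batch target)}

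From \(K_\Sigma\Psi^{-1}H=H(I+\Sigma G)\) we obtain \(K_\Sigma^{-1}H=\Psi^{-1}HG^{-1}B_\Sigma\), where \(B_\Sigma:=(G^{-1}+\Sigma)^{-1}\succ0\). Since \(H^\top\Psi^{-1}K_\Sigma\Psi^{-1}H=G\Sigma G+G\),
\[
\nabla_\Sigma\Lcal_S(\Sigma)
=\tfrac12H^\top K_\Sigma^{-1}(K_\Sigma-S)K_\Sigma^{-1}H
=\tfrac12B_\Sigma\bigl(\Sigma-\widehat\Sigma(S)\bigr)B_\Sigma .
\tag{III.1.1}
\]
We have \(\widehat\Sigma(S_*)=\Sigma_*\succ0\). For \(S\) near \(S_*\), therefore, \(\widehat\Sigma(S)\) is the only positive definite stationary point. The Hessian there is \(U\mapsto\frac12B_\Sigma UB_\Sigma\), which is positive definite. This identifies the branch and verifies Assumption~\ref{as:branch}.

The score is affine in \(S\), so \(\Bcal_*(s(Y_1)-S_*)=F(0,s(Y_1))\). This is the gradient of the negative log-likelihood of one observation. By the information identity for a Gaussian family, its covariance \(\Bcal_*\Xi_*\Bcal_*^\top\) equals the expected Hessian \(\Jcal_*\). Hence \(\Vcal_*=\Jcal_*^{-1}\) by \eqref{eq:sandwich}.

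Finally, the restart has \(e_{t_0}=0\) whenever \(|S_{t_0}-S_*|\le\delta\), for a sufficiently small fixed \(\delta\). The complementary event has probability \(o(T^{-1})\) by (II.2.1), whose proof uses only i.i.d.\ observations with finite variance. \(\square\)

\end{document}
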